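# Compatibility of outer power Archimedean copulas

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which bivariate Archimedean copulas can be the margins of one multivariate copula when no nested structure is imposed. We treat outer power families $\psi(t^{1/\vartheta})$, where $\psi$ is completely monotone with a finite derivative at zero. These include Gumbel's family and the outer powers of a fixed Ali-Mikhail-Haq, Clayton, or Frank generator. With $\tau_{jl}=1-1/\vartheta_{jl}$, the inequalities $\tau_{il}\ge\tau_{ij}\tau_{jl}$ are shown to be necessary for compatibility. In dimension three they are also sufficient. In dimension $d\ge4$ they are not, but every solution becomes compatible when its off-diagonal entries are divided by $8000d$, and the order $d$ of this factor is optimal. An eigenvalue condition that is sufficient in every dimension is also given. Under this condition, we obtain a sampling algorithm with an explicit truncation error.

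**Keywords**

Archimedean copulas, nested Archimedean copulas, compatibility of margins, extreme-value copulas, random number generation

## 1 Introduction

Nested Archimedean copulas allow different pairs of components to have different dependence, while every pair keeps a familiar Archimedean copula. McNeil (2008) showed how to sample them. Hofert (2008) proved that every completely monotone generator $\psi$ gives rise to a family that can be nested, the outer power family $\psi(t^{1/\vartheta})$, $\vartheta\ge1$. Nesting has a price, however. The $d(d-1)/2$ pairs share at most $d-1$ parameters, and among the three pairs of any triple, the two weakest must have the same parameter. We investigate how much of this restriction is forced by the bivariate margins themselves.

Several extensions of the nested construction are known. Górecki, Hofert, Okhrin (2021) enlarge the set of outer power generators that can be nested, but keep the tree. Joe, Hu (1996), Hofert, Huser, Prasad (2018), and Bevilacqua, Alvarado, Caamaño-Carrillo (2024) obtain more parameters, but their bivariate margins are in general not Archimedean. For Gumbel's family, Ressel (2022) shows that the usual parameter ordering is necessary for the nested formula, which leaves open whether other copulas have Gumbel margins. This is an instance of the compatibility problem for bivariate margins, see Dall'Aglio (1972) and Joe (1997), Chapter 3. Its analogue for tail dependence coefficients is studied by Embrechts, Hofert, Wang (2016). We are not aware of a previous solution for any of the classical Archimedean families, even in dimension three.

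Suppose that $\psi'(0+)$ is finite, and put $\tau=1-1/\vartheta$. For Gumbel's family, this is Kendall's tau. We show that compatibility is governed by the inequalities

$$\tau_{il}\ge\tau_{ij}\tau_{jl},\qquad i,j,l\in\{1,\dots,d\},\tag{1}$$

that is, by the triangle inequality for $-\log\tau$.

- Condition (1) is necessary in every dimension, and it is sufficient for $d=3$ (Theorem 2.3, Corollary 3.3). The compatible triples fill a quarter of the unit cube, whereas the nested ones have volume zero.
- In every dimension, (1) is sufficient after division of the off-diagonal entries by $8000d$. No factor of smaller order than $d$ has this property (Theorem 3.7, Corollary 2.4).
- No division is needed if the $\tau_{jl}$ are positive and the matrix $(\tau_{jl}^{1/2}+\tau_{jl}^{-1/2})$ has exactly one positive eigenvalue (Theorem 3.2).

Section 2 reduces the problem to Gumbel's family and derives necessary conditions. Section 3 contains the constructions, and Section 4 a sampling algorithm. Examples follow in Section 5, and open questions in Section 6.

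## 2 Copulas with Archimedean bivariate margins

### 2.1 Outer power families

Let $\Psi_\infty$ denote the class of Laplace-Stieltjes transforms $\psi(t)=\mathbb E e^{-tV}$ of random variables $V>0$. For $\psi\in\Psi_\infty$, the bivariate copula generated by $\psi(t^{1/\vartheta})$ is

$$C_{\psi,\tau}(u,v)=\psi\big(\ell_\tau(\psi^{-1}(u),\psi^{-1}(v))\big),\qquad \ell_\tau(x,y)=(x^\vartheta+y^\vartheta)^{1/\vartheta},\qquad \vartheta=\frac1{1-\tau}.$$

We include $\tau=1$ by setting $\ell_1(x,y)=\max\{x,y\}$. Gumbel's family corresponds to $\psi(t)=e^{-t}$.

Let $d\ge3$. A *parameter matrix* is a symmetric matrix in $[0,1]^{d\times d}$ with unit diagonal. We write $\mathcal K_d(\psi)$ for the set of parameter matrices $(\tau_{jl})$ for which some $d$-dimensional copula has the bivariate margins $C_{\psi,\tau_{jl}}$. For Gumbel's family we simply write $\mathcal K_d$. The set of parameter matrices satisfying (1) is $\mathcal M_d$, and $\varepsilon\mathcal M_d$ is obtained from it by multiplying the off-diagonal entries by $\varepsilon$. Throughout, $E_1,E_2,\dots$ are independent standard exponential variables, $p\in[0,1]$, and $q=1-p$.

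**Lemma 2.1**

(1) If all bivariate margins of a sequence of copulas converge, their limits are the margins of a copula. In particular, $\mathcal K_d$ is closed.

(2) Matrices with positive entries are dense in $\mathcal M_d$.

(3) Let $\mu$ be a measure on $(0,\infty)^d$ with $\int w_j\,d\mu=1$ for all $j$, and let $\ell(\mathbf x)=\int\max_j x_jw_j\,d\mu$. Then $\psi(\ell(\psi^{-1}(u_1),\dots,\psi^{-1}(u_d)))$ is a copula for every $\psi\in\Psi_\infty$.

(4) Let $\alpha=1-\tau\in[0,1)$. The $(j,l)$ margin of the copula in Part (3) is $C_{\psi,\tau}$ if

$$\int w_j^pw_l^q\,d\mu=\frac{\Gamma(1-p\alpha)\Gamma(1-q\alpha)}{\Gamma(1-\alpha)}\quad\text{for all }p\in[0,1].\tag{2}$$

**Proof**

Part (1) follows from the compactness of the set of copulas. For Part (2), replace $\tau_{jl}$ by $\max\{\tau_{jl},\kappa\}$ and let $\kappa\downarrow0$. Part (3) is the Archimax construction, see de Haan (1984) and Charpentier, Fougères, Genest, Nešlehová (2014).

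For Part (4), note that the left side of (2) is the moment generating function of $\log(w_j/w_l)$ under the probability measure $w_l\,d\mu$. Its values on $[0,1]$ determine this distribution, and hence $\int\max\{xw_j,yw_l\}\,d\mu$. The variables $W_k=E_k^{-\alpha}/\Gamma(1-\alpha)$, $k\in\{1,2\}$, have the moments (2). Moreover, $\max\{xW_1,yW_2\}$ is distributed as $\ell_\tau(x,y)W_1$, whose mean is $\ell_\tau(x,y)$. □

The integral in (2) is the Hellinger transform from the theory of statistical experiments, see Le Cam (1986). We first show that the base generator can be removed from the problem.

**Theorem 2.2**

(a) $\mathcal K_d\subseteq\mathcal K_d(\psi)$ for every $\psi\in\Psi_\infty$.

(b) Let a copula have Archimedean bivariate margins with generators $\psi_{jl}$, where $1-\psi_{jl}$ is regularly varying at zero with index $1-\tau_{jl}\in(0,1]$. Then $(\tau_{jl})\in\mathcal K_d$.

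(c) If $\psi\in\Psi_\infty$ and $\psi'(0+)$ is finite, then $\mathcal K_d(\psi)=\mathcal K_d$.

**Proof**

For Part (a), let $\mathbf U$ have Gumbel bivariate margins and put $X_j=-\log U_j$, so that

$$\mathbb P(X_j>x,X_l>y)=\exp(-\ell_{\tau_{jl}}(x,y)).\tag{3}$$

Take independent copies $\mathbf X^{(k)}$ of $\mathbf X$ and an independent $V$ with transform $\psi$. The componentwise minimum $n\min_{k\le\lceil nV\rceil}\mathbf X^{(k)}$ has the bivariate survival functions

$$\mathbb E\exp\big(-\lceil nV\rceil\,\ell_{\tau_{jl}}(x,y)/n\big)\longrightarrow\psi(\ell_{\tau_{jl}}(x,y)).$$

The sequence is therefore tight. If $\mathbf Y$ is a limit point, $(\psi(Y_1),\dots,\psi(Y_d))$ has the required margins.

For Part (b), we use the limit theorem of Genest, Rivest (1989). If $C$ is the given copula, then $C(u_1^{1/n},\dots,u_d^{1/n})^n$ is a copula. Fix a pair and put $f=1-\psi_{jl}$. Regular variation gives $\psi_{jl}^{-1}(e^{-x/n})\sim x^{\vartheta_{jl}}f^{-1}(1/n)$, and then

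$$n\big(1-C_{jl}(e^{-x/n},e^{-y/n})\big)\longrightarrow\ell_{\tau_{jl}}(x,y).$$

So the bivariate margins converge to Gumbel copulas, and Lemma 2.1 (1) applies.

For Part (c), note that $1-\psi(t^{1/\vartheta})$ is regularly varying with index $1/\vartheta$, and that pairs with $\tau_{jl}=1$ are unchanged by the limit just taken. □

Part (b) allows the margins to come from different families. The necessary conditions below therefore apply to all such combinations, and in particular to Joe's family.

### 2.2 Necessary conditions

**Theorem 2.3**

(a) Let $(U_{k-1},U_k)$ follow Gumbel's copula with parameter $\tau_k$ for $k\in\{1,\dots,n\}$, and let $(U_0,U_n)$ follow Gumbel's copula with parameter $\tau_0$. Then $\tau_0\ge\tau_1\cdots\tau_n$. In particular, $\mathcal K_d\subseteq\mathcal M_d$.

(b) If $(\tau_{jl})\in\mathcal K_d$, the numbers $1-\tau_{jl}$ are the distances between $d$ points of a Euclidean space.

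**Proof**

For Part (a), we may assume $\tau_0<1$. Put $X_k=-\log U_k$. For positive $s,x_0,\dots,x_n$,

$$\{X_0\le sx_0,\ X_n>sx_n\}\subseteq\bigcup_{k=1}^n\{X_{k-1}\le sx_{k-1},\ X_k>sx_k\}.$$

Compute the probabilities from (3), divide by $s$, and let $s\downarrow0$. This gives

$$\ell_{\tau_0}(x_0,x_n)-x_n\le\sum_{k=1}^n\big(\ell_{\tau_k}(x_{k-1},x_k)-x_k\big).\tag{4}$$

For $\tau<1$ and $0<x\le y$, concavity of $r\mapsto(1+r)^{1/\vartheta}$ on $[0,1]$ yields

$$(2^{1/\vartheta}-1)(x/y^\tau)^\vartheta\le\ell_\tau(x,y)-y\le(x/y^\tau)^\vartheta.$$

Choose $x_n=z\ge1$ and $x_{k-1}=x_k^{\tau_k}$. Every term on the right of (4) is then at most one, and it vanishes if $\tau_k=1$. The left side is at least a positive constant times $z^{(\tau_1\cdots\tau_n-\tau_0)/(1-\tau_0)}$. The claim follows by letting $z\to\infty$.

For Part (b), put $\alpha=1-\tau_{jl}$. If $\alpha>0$, the representation of Marshall, Olkin (1988) shows that $(X_j,X_l)$ is distributed as $((E_1/S)^\alpha,(E_2/S)^\alpha)$ for a positive variable $S$. Hence

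$$\|\log X_j-\log X_l\|_{L^2}=\alpha\,\|\log(E_1/E_2)\|_{L^2},$$

and this also holds for $\alpha=0$. □

**Corollary 2.4**

Let $d\ge4$ and $\varepsilon\in(0,1]$. If $\varepsilon\mathcal M_d\subseteq\mathcal K_d$, then $\varepsilon<1$ and $\varepsilon<4/\lfloor d/2\rfloor$.

**Proof**

Take two groups of $n=\lfloor d/2\rfloor$ indices, with entries $1/4$ within the groups and $1/2$ between them. A remaining index receives off-diagonal entries zero. This matrix belongs to $\mathcal M_d$.

Put $a=1-\varepsilon/4$ and $b=1-\varepsilon/2$. For the points in Theorem 2.3 (b), the difference of the two group sums has squared norm $n^2b^2-n(n-1)a^2$. Thus $nb^2\ge(n-1)a^2$, which fails for $\varepsilon=1$. It also gives $a^2\ge n(a-b)(a+b)\ge na\varepsilon/4$, so $\varepsilon<4/n$. □

## 3 Constructions without nesting

### 3.1 Reduction to a single factor

For $\tau\in(0,1]$, $\alpha=1-\tau$, and $k\in\mathbb N$, let

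$$\gamma_k(\tau)=\frac{\alpha^2}{k(k-\alpha)}.$$

The product formula for the Gamma function gives

$$\frac{\Gamma(1-p\alpha)\Gamma(1-q\alpha)}{\Gamma(1-\alpha)}=\prod_{k=1}^\infty\frac{k(k-\alpha)}{(k-p\alpha)(k-q\alpha)}=\prod_{k=1}^\infty\frac1{1+pq\,\gamma_k(\tau)}.\tag{5}$$

For a single pair, this is the normal mixture representation of Barndorff-Nielsen, Kent, Sørensen (1982). The next theorem shows that once the first factor is realized for all pairs simultaneously, the other factors can be realized as well.

**Theorem 3.1**

Let $(\tau_{jl})$ be a parameter matrix with positive entries. Suppose that a measure $\mu$ on $(0,\infty)^d$ satisfies

$$\int w_j^pw_l^q\,d\mu=\frac1{1+pq\,\gamma_1(\tau_{jl})}\quad\text{for all }j,l\text{ and all }p\in[0,1].\tag{6}$$

Then the matrices

$$\Sigma_k=\Big(\frac1{k(k-1)}-\gamma_k(\tau_{jl})\Big)_{j,l},\qquad k\ge2,$$

are positive semidefinite, and $(\tau_{jl})\in\mathcal K_d$.

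**Proof**

Taking $p=1/2$ in (6) shows that the numbers $s_{jl}=4\tau_{jl}/(1+\tau_{jl})^2$ form a Gram matrix. Put $r=\sqrt{1-s}=(1-\tau)/(1+\tau)$ and $b=1-2/k$. The entries of $\Sigma_k$ are $\sigma_k(s_{jl})$, where

$$\sigma_k(s)=\frac1{k(k-1)}-\frac{4r^2}{k^2(1+r)(1+br)}.$$

We have $\sigma_k(0)=0$ and

$$\sigma_k'(s)=\frac2{k^2}\Big(\frac1{(1+r)(1+br)^2}+\frac1{(1+r)^2(1+br)}\Big).$$

The power series of $1-r$ in $s$ has nonnegative coefficients. The same is then true of

$$\frac1{1+cr}=\sum_{n=0}^\infty\frac{c^n(1-r)^n}{(1+c)^{n+1}},\qquad c\in[0,1],$$

and hence of $\sigma_k$. By monotone convergence, the series of $\sigma_k$ is also valid at $s=1$. Schur's product theorem shows that $\Sigma_k$ is positive semidefinite.

The series $\Sigma=\sum_{k\ge2}E_k\Sigma_k$ converges almost surely. Given $\Sigma$, let $\mathbf Y\sim N(0,\Sigma)$ and $R_j=\exp(Y_j-\Sigma_{jj}/2)$. Then

$$\mathbb E R_j^pR_l^q=\mathbb E\exp\Big(-pq\sum_{k\ge2}E_k\gamma_k(\tau_{jl})\Big)=\prod_{k\ge2}\frac1{1+pq\,\gamma_k(\tau_{jl})}.$$

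By (5) and (6), the image of $\mu\otimes\mathbb P$ under $(w_1R_1,\dots,w_dR_d)$ satisfies (2) for every pair. Lemma 2.1 (3) and (4) complete the proof. □

### 3.2 An eigenvalue condition and the trivariate case

Our first solution of (6) uses normal densities, as does the storm model of Smith (1990). Here the components differ in their covariance matrices instead of their means.

**Theorem 3.2**

Let $(\tau_{jl})$ be a parameter matrix with positive entries. If the matrix

$$B=\Big(\frac{1+\tau_{jl}}{2\sqrt{\tau_{jl}}}\Big)_{j,l}$$

has exactly one positive eigenvalue, counted with multiplicity, then $(\tau_{jl})\in\mathcal K_d$.

**Proof**

Let $J=\operatorname{diag}(1,-1,\dots,-1)$. By the spectral theorem, there are $v_1,\dots,v_d\in\mathbb R^d$ with $B_{jl}=v_j^\top Jv_l$. Put

$$A_j=2v_jv_j^\top-J.$$

Since $\det(-J)=-1$ and $B_{jj}=1$, the determinant formula for a rank two update gives

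$$\det(pA_j+qA_l)=-\det\begin{pmatrix}1-2p&-2pB_{jl}\\-2qB_{jl}&1-2q\end{pmatrix}=1+4pq(B_{jl}^2-1)=1+pq\,\gamma_1(\tau_{jl}).$$

In particular, $\det A_j=1$. The matrix $-J$ has $d-1$ positive eigenvalues, so $A_j$ has at least that many. Hence $A_j$ is positive definite, and

$$f_j(x,y)=(2\pi)^{-d}\exp\big(-(x^\top A_jx+y^\top A_jy)/2\big),\qquad x,y\in\mathbb R^d,\tag{7}$$

is a probability density. As $\int f_j^pf_l^q=1/\det(pA_j+qA_l)$, the image of Lebesgue measure under $(f_1,\dots,f_d)$ satisfies (6). □

Since $B_{jl}=\cosh(\frac12\log\tau_{jl})$, the hypothesis says that the numbers $-\frac12\log\tau_{jl}$ are distances in a hyperbolic space. Every triangle can be drawn there, which settles dimension three.

**Corollary 3.3**

$\mathcal K_3=\mathcal M_3$.

**Proof**

By Theorem 2.3 and Lemma 2.1 (1) and (2), it suffices to realize a matrix in $\mathcal M_3$ with positive entries. Let $a,b,c$ be the values of $-\frac12\log\tau$ for the pairs $(1,2)$, $(1,3)$, $(2,3)$. Then $|a-b|\le c\le a+b$. Put

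$$v_1=(1,0,0)^\top,\quad v_2=(\cosh a,\sinh a,0)^\top,\quad v_3=(\cosh b,\sinh b\cos\phi,\sinh b\sin\phi)^\top.$$

As $\phi$ varies, $v_2^\top Jv_3$ takes every value between $\cosh(a-b)$ and $\cosh(a+b)$. For a suitable $\phi$ we therefore have $B=(v_j^\top Jv_l)$, and Theorem 3.2 applies. □

An exact answer is also available in any dimension if the margins are prescribed along a suitable graph. It parallels the theorem of Laurent (1997) on the completion of correlation matrices.

**Corollary 3.4**

Let Gumbel margins with parameters $\tau_e\in[0,1]$ be prescribed on the edges of a graph $G$ with vertices $1,\dots,d$. For a copula with these margins to exist, it is necessary that in every cycle each parameter is at least the product of the others. This condition is sufficient for all choices of the parameters if and only if $G$ has no $K_4$ minor.

**Proof**

Necessity is Theorem 2.3 (a). Suppose that the condition holds. Let $\tau_{jl}$ be the largest product of parameters along a path from $j$ to $l$, or zero if there is no path. This matrix belongs to $\mathcal M_d$ and extends the prescribed values.

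If $G$ has no $K_4$ minor, it is a spanning subgraph of a graph built from one edge by repeatedly joining a new vertex to both ends of an existing edge, see Wald, Colbourn (1983). Follow this order, and draw each new component from its conditional distribution given those two components, under the trivariate copula of Corollary 3.3. All edges then have the required margins.

If $G$ has a $K_4$ minor, partition the component containing it into four connected, pairwise adjacent sets. On edges between these sets, prescribe the entries of a matrix in $\mathcal M_4\setminus\mathcal K_4$, which exists by Corollary 2.4. On all other edges, prescribe $\tau_e=1$. The cycle condition holds. But the variables within each set would have to coincide, so no copula exists. □

Under strong dependence, Theorem 3.2 misses little in any dimension.

**Corollary 3.5**

For every $(\tau_{jl})\in\mathcal K_d$, there is a matrix $(\tau'_{jl})$ satisfying the hypothesis of Theorem 3.2 with $0\le\tau'_{jl}-\tau_{jl}\le(1-\tau_{jl})^2/2$.

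**Proof**

Put $\alpha=1-\tau$ and define $\tau'$ by $\gamma_1(\tau')=\alpha^2$. Then

$$1-\tau'=\alpha\sqrt{1+\alpha^2/4}-\alpha^2/2\in[\alpha-\alpha^2/2,\ \alpha].$$

The associated matrix has entries $B_{jl}=(1+\alpha_{jl}^2/4)^{1/2}$. By Theorem 2.3 (b), the kernel $1+\alpha_{jl}^2/4$ is conditionally negative definite. So is its square root, see Berg, Christensen, Ressel (1984), Chapter 3. The quadratic form of $B$ is thus nonpositive on a hyperplane. As $B$ has positive trace, it has exactly one positive eigenvalue. □

### 3.3 Sufficiency up to a factor in every dimension

A general metric does not embed in hyperbolic space, so a second solution of (6) is needed. We split $\mu$ according to the index $i$ of the largest coordinate and prescribe how far the other coordinates lie below it. The difficulty is that this part of $\mu$ also affects the pairs that do not contain $i$. The following lemma provides a coupling for which that effect is small, even far in the tail.

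**Lemma 3.6**

Let $(\rho_{jl})\in\mathcal M_d$ have positive entries, let $M\ge d$, and let $0<\varepsilon\le1/(4M)$. For each $i$, there is a positive random vector $(Z_j)_{j\ne i}$ such that, for all distinct $j,l\ne i$,

(a) $Z_j$ has a hazard rate with values in $[\varepsilon\rho_{ij},2\varepsilon\rho_{ij}]$ on $(0,\infty)$,

(b) $(Z_j,Z_l)$ has a density bounded by $4\varepsilon\rho_{jl}/M$,

(c) $\rho_{jl}Z_l\le M(Z_j+2)$.

**Proof**

All running indices differ from $i$. Let $\zeta_m$ be exponential with rate $\varepsilon\rho_{im}$, let $\xi_{mj}\sim U[1,2]$, and let all these variables be independent. Define

$$T_{jj}=\zeta_j,\qquad T_{mj}=\frac{M(\zeta_m+\xi_{mj})}{\rho_{mj}}\quad(m\ne j),\qquad Z_j=\min_mT_{mj}.$$

If $\zeta$ is exponential with rate $\lambda$ and $\xi\ge0$ is independent of it, the density of $\zeta+\xi$ at $x$ is $\lambda\,\mathbb P(\xi\le x<\zeta+\xi)$. Its hazard rate is thus at most $\lambda$. For $m\ne j$, the hazard rate and the density of $T_{mj}$ are therefore bounded by

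$$\varepsilon\rho_{im}\rho_{mj}/M\le\varepsilon\rho_{ij}/M.\tag{8}$$

Hazard rates add under independent minima, which proves Part (a).

For Part (b), the distribution of $(Z_j,Z_l)$ is dominated by the sum over $m,n$ of the distributions of $(T_{mj},T_{nl})$. We bound their densities.

- For $m\ne n$, the two variables are independent. By (8), these terms add up to at most $4\varepsilon^2\rho_{ij}\rho_{il}\le\varepsilon\rho_{jl}/M$.
- For $m=n=j$, the density of $\zeta_j$ is at most $\varepsilon$, and the conditional density of $T_{jl}$ is at most $\rho_{jl}/M$. This term is at most $\varepsilon\rho_{jl}/M$, and so is the term $m=n=l$.
- For $m=n\notin\{j,l\}$, the conditional density of $T_{ml}$ given $(\zeta_m,\xi_{mj})$ is at most $\rho_{ml}/M$. By (8), each term is at most $\varepsilon\rho_{mj}\rho_{ml}/M^2\le\varepsilon\rho_{jl}/M^2$. There are fewer than $M$ such terms.

For Part (c), let $Z_j=T_{mj}$. If $m=j$, then $\rho_{jl}Z_l\le\rho_{jl}T_{jl}\le M(Z_j+2)$. If $m=l$, then $Z_l\le\zeta_l\le Z_j$. Otherwise,

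$$Z_l\le T_{ml}\le2Z_j\rho_{mj}/\rho_{ml}\le2Z_j/\rho_{jl}.$$

In each case, Part (c) holds. □

**Theorem 3.7**

If $0<\varepsilon\le1/(8000d)$, then $\varepsilon\mathcal M_d\subseteq\mathcal K_d\subseteq\mathcal M_d$.

**Proof**

Only the first inclusion remains to be shown. Let $\tau_{jl}=\varepsilon\rho_{jl}$ for $j\ne l$, where $(\rho_{jl})\in\mathcal M_d$. By Lemma 2.1 (1) and (2), we may assume that all entries are positive. We construct a measure satisfying (6).

Put $M=250d$, so that $\varepsilon M\le1/32$. For $j\ne l$ and $z\ge0$, let

$$\eta_{jl}=\frac{\tau_{jl}}{1-\tau_{jl}}\in[\varepsilon\rho_{jl},2\varepsilon\rho_{jl}],\qquad h_{jl}(z)=\frac{\eta_{jl}(1+\eta_{jl})}{1+2\eta_{jl}}\,e^{-\eta_{jl}z}.$$

Since $\eta_{jl}(1+\eta_{jl})=1/\gamma_1(\tau_{jl})$, we have

$$\int_0^\infty(e^{-pz}+e^{-qz})\,h_{jl}(z)\,dz=\frac1{1+pq\,\gamma_1(\tau_{jl})}.\tag{9}$$

*Step 1: candidate measures.* Let $\mathcal R$ consist of all $(r,c)$, where $c\in[0,1]^d$ and $r=(r_{jl})_{j\ne l}$ is a family of measurable functions, indexed by ordered pairs, with $0\le r_{jl}\le h_{jl}/2$. Identify $r_{jl}$ with the measure $r_{jl}(z)\,dz$. Under weak convergence, $\mathcal R$ is convex, compact, and metrizable.

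Given $(r,c)\in\mathcal R$, let $F_{jl}$ be the probability distribution with density proportional to $h_{jl}-r_{jl}$. Its hazard rate lies in

$$[\eta_{jl}/2,\ 2\eta_{jl}]\subseteq[\varepsilon\rho_{jl}/2,\ 4\varepsilon\rho_{jl}].$$

For each $i$, fix a vector $\mathbf Z^i$ from Lemma 3.6, the same for all $(r,c)$. Let $Y^i_j$ be the increasing transform of $Z^i_j$ with distribution $F_{ij}$, and put $Y^i_i=0$. Define

$$\mu=\sum_{i=1}^dc_i\operatorname{Law}\big(e^{-Y^i_1},\dots,e^{-Y^i_d}\big).$$

Each transform is one cumulative hazard function followed by the inverse of another. By Lemma 3.6 (a), it fixes zero and has difference quotients in $[1/4,4]$. For distinct $i,j,l$, Parts (b) and (c) of the lemma therefore show that $(Y^i_j,Y^i_l)$ has a density $f^i_{jl}$, and that

$$f^i_{jl}\le\frac{64\,\eta_{jl}}M,\qquad \eta_{jl}Y^i_l\le8\varepsilon M(4Y^i_j+2)\le Y^i_j+\frac12.\tag{10}$$

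*Step 2: a fixed point.* Define $(r',c')$ by

$$r'_{jl}(z)=\sum_{i\ne j,l}c_i\int_0^\infty e^{-s}f^i_{jl}(s,s+z)\,ds,\qquad c'_j=1-\sum_{i\ne j}c_i\,\mathbb Ee^{-Y^i_j}.$$

By (10), only $s\ge\eta_{jl}z-1/2$ contributes to the integral. Hence

$$0\le r'_{jl}(z)\le\frac{64\sqrt e\,d}{M}\,\eta_{jl}e^{-\eta_{jl}z}\le0.43\,\eta_{jl}e^{-\eta_{jl}z}\le h_{jl}(z)/2.$$

The density of $Y^i_j$ is at most $4\varepsilon$, so $1-4\varepsilon d\le c'_j\le1$. Thus $(r',c')\in\mathcal R$.

The map $(r,c)\mapsto(r',c')$ is continuous. Indeed, weak convergence of $r$ implies pointwise convergence of the quantile functions of the $F_{ij}$, and hence almost sure convergence of the $Y^i_j$. For bounded continuous $\phi$,

$$\int\phi\,r'_{jl}\,dz=\sum_{i\ne j,l}c_i\,\mathbb E\big[e^{-Y^i_j}\phi(Y^i_l-Y^i_j);\ Y^i_l>Y^i_j\big].$$

Ties have probability zero, so dominated convergence applies to this expression and to $c'$. By the Schauder-Tychonoff theorem, the map has a fixed point. From now on, $\mu$ is the measure belonging to it.

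*Step 3: the moments.* The equation $c'=c$ says that $\int w_j\,d\mu=1$ for every $j$. For $j\ne l$, consider the image of $w_j\mathbb 1_{\{w_j>w_l\}}\,d\mu$ under $z=\log(w_j/w_l)$. The summand $i=j$ of $\mu$ contributes $c_j\,dF_{jl}$, the summand $i=l$ contributes nothing, and the others contribute $r'_{jl}\,dz=r_{jl}\,dz$. The image is therefore

$$h_{jl}\,dz+a_{jl}\,dF_{jl},\qquad a_{jl}=c_j-\int_0^\infty(h_{jl}-r_{jl})\,dz.$$

As $\mu(w_j=w_l)=0$, equation (9) gives

$$\int w_j^pw_l^q\,d\mu=\frac1{1+pq\,\gamma_1(\tau_{jl})}+a_{jl}\int e^{-qz}\,dF_{jl}+a_{lj}\int e^{-pz}\,dF_{lj}.$$

The left side equals one for $p=1$ and for $p=0$. With $\beta_{jl}=\int e^{-z}\,dF_{jl}\in(0,1)$, this means

$$a_{jl}=-\beta_{lj}a_{lj},\qquad a_{lj}=-\beta_{jl}a_{jl}.$$

Hence $a_{jl}=a_{lj}=0$. So (6) holds, and Theorem 3.1 applies. □

**Remark 3.8**

By Corollary 2.4, the order $1/d$ in Theorem 3.7 cannot be improved. We have not optimized the constant. By Theorem 2.2, the matrices realized in Theorems 3.2 and 3.7 are compatible for every base generator $\psi\in\Psi_\infty$. Finiteness of $\psi'(0+)$ is used only for the converse statements.

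## 4 Sampling

Under the hypothesis of Theorem 3.2, the construction is explicit apart from the infinite series $\Sigma$. We fix $K\ge3$ and replace $E_k$ by its mean for $k>K$. The deterministic remainder $\sum_{k>K}\Sigma_k$ has to be computed only once.

For a measure as in Lemma 2.1 (3), the *profile at $i$* is the distribution of $\mathbf w/w_i$ under $w_i\,d\mu$. Dombry, Engelke, Oesting (2016), Algorithm 2, generate a vector $\mathbf Z$ with $\mathbb P(\mathbf Z\le\mathbf z)=\exp(-\ell(1/z_1,\dots,1/z_d))$ from an expected number of $d$ profile draws. In our case, the profile at $i$ is sampled as follows, with $A_i$ and $f_j$ as in (7).

**Algorithm 1**

(1) Sample independent $x,y\sim N(0,A_i^{-1})$.

(2) Sample $E_2,\dots,E_K$ and set $\Sigma=\sum_{k=2}^KE_k\Sigma_k+\sum_{k>K}\Sigma_k$.

(3) Sample $\mathbf Y\sim N(0,\Sigma)$.

(4) Return the vector with components $\exp(Y_j-Y_i+\Sigma_{ij}-\Sigma_{ii})\,f_j(x,y)/f_i(x,y)$.

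**Algorithm 2**

(1) Sample $\mathbf Z$ by the method of Dombry, Engelke, Oesting (2016), using Algorithm 1 for the profiles.

(2) Sample an independent $V$ with Laplace-Stieltjes transform $\psi$.

(3) Return $\mathbf U$ with $U_j=\psi(1/(VZ_j))$.

**Theorem 4.1**

Let $\psi\in\Psi_\infty$, let $(\tau_{jl})$ satisfy the hypothesis of Theorem 3.2, and let $K\ge3$. Algorithm 2 samples a copula whose bivariate margins differ from $C_{\psi,\tau_{jl}}$ by at most $K^{-3}$ in the supremum norm.

**Proof**

Weighting by $f_iR_i$ gives $(x,y)$ the density $f_i$, leaves the law of $\Sigma$ unchanged, and shifts $\mathbf Y$ by the $i$th column of $\Sigma$. So Algorithm 1 samples the profiles of the truncated construction, and Algorithm 2 samples the corresponding copula of Lemma 2.1 (3).

Fix a pair with $\alpha=1-\tau_{jl}>0$, as there is no error otherwise. Given the conditional variance $v$ of $Y_j-Y_l$, the bivariate margin of $\ell$ at $(x,y)$ is $\int\lambda(xw_j,yw_l;v)\,d\mu$. Here $\mu$ satisfies (6), and

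$$\lambda(a,b;v)=\mathbb E\max\{ae^{N-v/2},b\},\qquad N\sim N(0,v),$$

is the function of Hüsler, Reiss (1989). Differentiation gives

$$\partial_v\lambda=\sqrt{\frac{ab}{8\pi v}}\exp\Big(-\frac{\log^2(a/b)}{2v}-\frac v8\Big),\qquad|\partial_v^2\lambda|\le\frac{\sqrt{ab}}{5v^{3/2}}.$$

The exact variance is $2\sum_{k\ge2}E_k\gamma_k(\tau_{jl})$. Both it and its truncated version are at least $v_0=2\alpha^2(E_2+E_3)/9$, and $\mathbb Ev_0^{-3/2}\le17\alpha^{-3}$. Their difference is independent of $E_2,\dots,E_K$, has mean zero, and has variance at most

$$4\alpha^4\sum_{k>K}\frac1{k^2(k-1)^2}\le\frac{4\alpha^4}{3K^3}.$$

Since $\int\sqrt{w_jw_l}\,d\mu\le1$, Taylor's formula bounds the error in $\ell$ by $2.3\sqrt{xy}\,K^{-3}$. Both versions of $\ell$ are at least $\max\{x,y\}$, and $|\psi'(t)|\le1/(et)$. The error in the copula is therefore at most $(2.3/e)K^{-3}$. □

## 5 Examples

### 5.1 A trivariate outer power Clayton copula

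Hofert (2008) samples a nested copula based on $\psi(t)=1/(1+t)$ with $\vartheta_{12}=1.1$ and $\vartheta_{23}=1.5$. Nesting forces $\vartheta_{13}=1.1$. Here $\tau_{12}=1/11$ and $\tau_{23}=1/3$. By Theorem 2.2 (c) and Corollary 3.3, a trivariate copula with all three margins in this family exists if and only if

$$33/32\le\vartheta_{13}\le11/8.$$

### 5.2 Exponentially decaying dependence

For real numbers $s_1<\dots<s_d$, let $\tau_{jl}=e^{-|s_j-s_l|}$. Then

$$B_{jl}=\cosh(s_j/2)\cosh(s_l/2)-\sinh(s_j/2)\sinh(s_l/2),$$

so Theorem 3.2 applies in every dimension. By Theorem 2.3 (a), this is the fastest decay that Gumbel margins permit, given the dependence between neighbors.

### 5.3 Two sectors

Consider two sectors with parameters $\tau_1$ and $\tau_2$ within them and $\tau_0$ between them, all positive. The nesting condition requires $\tau_0\le\min\{\tau_1,\tau_2\}$.

Let $b_k=(1+\tau_k)/(2\sqrt{\tau_k})$. The matrix $B$ is a blockwise constant matrix minus a nonnegative diagonal matrix. Theorem 3.2 therefore applies for all sector sizes whenever $b_0^2\ge b_1b_2$. Conversely, by Theorem 2.3 (b), compatibility of Gumbel margins for all sector sizes requires

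$$2(1-\tau_0)^2\ge(1-\tau_1)^2+(1-\tau_2)^2.$$

For $\tau_1=0.3$ and $\tau_2=0.8$, nesting stops at $\tau_0=0.3$. Our construction reaches $0.42$, and $0.49$ is impossible for large sectors.

## 6 Conclusion

For outer power families whose completely monotone base generator has a finite derivative at zero, compatibility does not depend on that generator. It is governed by the triangle inequality for $-\log(1-1/\vartheta)$, exactly in dimension three and up to a factor of optimal order $d$ in general. The tree structure of nested Archimedean copulas is thus not forced by their bivariate margins.

Three questions remain open. We have not determined $\mathcal K_d$ exactly for $d\ge4$. The proof of Theorem 3.7 uses a fixed point theorem and does not provide a sampling algorithm. Finally, our constructions do not cover the families of Clayton, Frank, and Joe when their own parameter, instead of an outer power, varies from pair to pair.
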